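\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[A short proof of the $QK$ characterizations]{A short proof of the $QK$ characterizations of weak Solovay and quantum Schnorr randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bhojraj characterized the weak Solovay random states by a Chaitin type condition on the complexity $QK$ of their initial segments. Using computable measure machines, he characterized the quantum Schnorr random states by both a Chaitin type and a Levin--Schnorr type condition. We prove all three characterizations, for arbitrary states, with one elementary machine. It lays intervals end to end and names each projection of a test by a dyadic subinterval. The proof does not use the Kraft--Chaitin theorem and never merges projections.

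Two short examples mark the limits of the first characterization. The Levin--Schnorr condition for $QK$ does not imply weak Solovay randomness, and weak Solovay randomness does not imply quantum Martin-L\"of randomness.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and Overview}

Randomness of an infinite bitstring $X$ can be defined by tests or by incompressibility. Martin-L\"of randomness is equivalent to $K(X\upharpoonright n)-n$ being bounded below (Levin and Schnorr, see \cite{DH}), and also to its tending to infinity (Chaitin \cite{Chaitin}). Downey and Griffiths \cite{DG} proved a version of the first equivalence for Schnorr randomness, using machines whose domains have computable measure.

Nies and Scholz \cite{NSch} extended tests to infinite sequences of qubits, called states. Bhojraj \cite{B} supplied a matching complexity $QK^\epsilon$, together with a version $QK_C^\epsilon$ for each computable measure machine $C$. His main theorem \cite[Theorem 4.1]{B} says that for every state $\rho$,
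\[
\rho\text{ is weak Solovay random}\iff
\forall\epsilon>0\ \ \lim_n\,\big(QK^\epsilon(\rho_n)-n\big)=\infty .
\]
Its companions \cite[Theorems 4.12 and 4.13]{B} characterize quantum Schnorr randomness in two ways. For all $C$ and $\epsilon$, the difference $QK^\epsilon_C(\rho_n)-n$ is bounded below; equivalently, it always tends to infinity. The only earlier proofs we know are those of \cite{B} and the thesis \cite{Thesis}.

The work in these theorems lies in turning a test into a machine, and \cite{B} does this in three ways.
\begin{itemize}
\item For weak Solovay randomness, it quotes a form of the coding theorem to bound the prefix-free complexity of the index of a projection. It then composes with a machine that decodes the index.
\item For quantum Schnorr randomness, it computes where the partial sums of the test cross certain thresholds, treating dyadic and non-dyadic sums separately. It moves the projections between two thresholds to a common space, merges them and codes the resulting blocks.
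\item For two partial Levin--Schnorr type results \cite[Theorems 4.6 and 4.8]{B}, it sorts the projections by trace and builds three more machines.
\end{itemize}

We replace all of this by Lemma \ref{lem:code}. Each projection receives an interval, and its program is the binary name of a large dyadic subinterval. If the lengths of the intervals are proportional to the normalized traces, we get the main theorem (Theorem \ref{thm:solovay}). If the lengths are differences of square roots of tail sums, we get both Schnorr characterizations (Theorem \ref{thm:schnorr}). The two partial results follow at once (Corollary \ref{cor:partial}). For the main theorem alone, the saving is that one paragraph replaces the quoted coding theorem and the detour through $K$. The larger saving is that the other four theorems need no further construction.

The ingredients are classical. The interval code is that of Shannon, Fano and Elias \cite[Chapter 5]{CT}, and its use for prefix-free complexity is standard (see \cite{Gacs}). Taking square roots of tails is an old way to enlarge a convergent series \cite[Chapter 3, Exercise 12]{Rudin}. For the easy direction, from machines to tests, we keep the argument of \cite{B}, but give it only once.

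Sections \ref{sec:QK} and \ref{sec:random} contain the definitions, and Subsections \ref{sub:solovay} and \ref{sub:schnorr} contain the whole proof. Subsection \ref{sub:examples} is a supplement. It gives negative answers to two questions from the conclusion of \cite{B}: whether the Levin--Schnorr condition for $QK$ characterizes weak Solovay randomness, and whether that notion equals quantum Martin-L\"of randomness. We know of no earlier answer to either.

\section{The Complexity QK}
\label{sec:QK}

Logarithms have base $2$. A \emph{special projection} is a Hermitian projection $P$ on some $\mathbb C^{2^n}$ whose entries are algebraic. We write
\[
|P|=n,\qquad \tau(P)=2^{-n}\rank P .
\]
Algebraic numbers are coded in the usual way, so that arithmetic, conjugation, square roots of positive numbers and equality are computable.

A \emph{machine} $M$ is a partial computable function on bitstrings with prefix-free domain. Its \emph{measure} is $\sum_{\sigma\in\dom M}2^{-|\sigma|}\le 1$. If this real is computable, $M$ is a \emph{computable measure machine}.

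Outputs are read as finite sets of algebraic vectors. Call $\sigma$ an \emph{$M$-program} if $M(\sigma)$ is a nonempty orthonormal subset $F$ of some $\mathbb C^{2^n}$. In that case let $P_\sigma$ be the projection onto the span of $F$, so that $\rank P_\sigma$ is the size of $F$.

\begin{defn}[\cite{B}]
For a density matrix $\eta$ on $\mathbb C^{2^n}$ and $\epsilon>0$, let
\[
QK^\epsilon_M(\eta)=\inf\big\{|\sigma|+\log\rank P_\sigma\ :\ |P_\sigma|=n,\ \Tr(\eta P_\sigma)>\epsilon\big\},
\]
where $\sigma$ ranges over $M$-programs and $\inf\emptyset=\infty$. Put $QK^\epsilon=QK^\epsilon_{\mathbb U}$, where $\mathbb U$ is the universal prefix-free machine.
\end{defn}

Since $\mathbb U$ simulates $M$ at the cost of a fixed number $d_M$ of extra bits,
\begin{equation}
\label{eq:universal}
QK^\epsilon\le QK^\epsilon_M+d_M .
\end{equation}

\section{Randomness for states}
\label{sec:random}

A \emph{state} $\rho=(\rho_n)_n$ consists of density matrices $\rho_n$ on $\mathbb C^{2^n}$ such that tracing out the last qubit of $\rho_{n+1}$ gives $\rho_n$. For a special projection $P$, put $\rho(P)=\Tr(\rho_{|P|}P)$. In this notation,
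\begin{equation}
\label{eq:basic}
QK^\epsilon_M(\rho_n)-n=\inf\big\{|\sigma|+\log\tau(P_\sigma)\ :\ |P_\sigma|=n,\ \rho(P_\sigma)>\epsilon\big\}.
\end{equation}

\begin{defn}[\cite{NSch,BQAR}]
A computable sequence $(S_m)_{m\ge0}$ of special projections is a \emph{strong Solovay test} if $\sum_m\tau(S_m)$ is finite. It is a \emph{quantum Schnorr test} if this sum is also computable. A state $\rho$ \emph{fails} the test at $\epsilon>0$ if $\rho(S_m)>\epsilon$ for infinitely many $m$.

A state is \emph{weak Solovay random} if it fails no strong Solovay test at any $\epsilon$, and \emph{quantum Schnorr random} if it fails no quantum Schnorr test at any $\epsilon$.
\end{defn}

\begin{remark}
\label{rem:comparison}
Let $0\le u_m\le v_m$ be computable sequences of reals. If $\sum_m v_m$ is a computable real, then so is $\sum_m u_m$. Indeed, the tails of $\sum_m v_m$ are uniformly computable, tend to $0$, and bound the tails of $\sum_m u_m$.
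\end{remark}

\section{Characterizing randomness by QK}

\subsection{The Chaitin type characterization}
\label{sub:solovay}

\begin{lem}
\label{lem:code}
Let $(S_m)_m$ be a computable sequence of nonzero special projections, and put $n_m=|S_m|$. Let $(w_m)_m$ be a computable sequence of positive reals with $\sum_m w_m\le1$. There is a machine $M$ such that, for every state $\rho$ and every $\epsilon>0$,
\[
\rho(S_m)>\epsilon\quad\Longrightarrow\quad
QK^\epsilon_M(\rho_{n_m})-n_m\le 3+\log\frac{\tau(S_m)}{w_m}.
\]
If $\sum_m w_m=1$, then $M$ is a computable measure machine.
\end{lem}

\begin{proof}
Starting at $0$, lay open intervals $J_0,J_1,\dots$ of lengths $w_0,w_1,\dots$ end to end. If $w_m/8<2^{-k}\le w_m/4$, then $J_m$ contains two consecutive multiples of $2^{-k}$. So some string $\sigma$ satisfies
\[
[\,0.\sigma,\ 0.\sigma+2^{-|\sigma|}\,]\subseteq J_m
\qquad\text{and}\qquad 2^{-|\sigma|}>w_m/8 .
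\]
These conditions are strict inequalities between computable reals, so a search finds such a string $\sigma_m$ from $m$. As the $J_m$ are disjoint, no $\sigma_m$ is a prefix of another. Let $M$ send $\sigma_m$ to the orthonormal basis of the range of $S_m$ that Gram--Schmidt produces from its columns.

Now $P_{\sigma_m}=S_m$ and $|\sigma_m|<3-\log w_m$, so \eqref{eq:basic} gives the bound. The last assertion follows from $2^{-|\sigma_m|}\le w_m$ and Remark \ref{rem:comparison}.
\end{proof}

\begin{thm}[{\cite[Theorem 4.1]{B}}]
\label{thm:solovay}
A state $\rho$ is weak Solovay random if and only if $QK^\epsilon(\rho_n)-n\to\infty$ for every $\epsilon>0$.
\end{thm}

\begin{proof}
$(\Longrightarrow)$ We prove the contrapositive for any machine $M$ in place of $\mathbb U$. Suppose that $QK^\epsilon_M(\rho_n)<n+c$ for infinitely many $n$, where $c\in\mathbb N$. By \eqref{eq:basic}, infinitely many $M$-programs $\sigma$ satisfy
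\[
\tau(P_\sigma)<2^{c-|\sigma|}\qquad\text{and}\qquad\rho(P_\sigma)>\epsilon .
\]
Enumerate $\dom M$ computably and without repetition as $\sigma_0,\sigma_1,\dots$. Put $S_m=P_{\sigma_m}$ if $\sigma_m$ is an $M$-program satisfying the first inequality, and $S_m=0$ otherwise. Then
\begin{equation}
\label{eq:dominated}
\tau(S_m)\le 2^c\,2^{-|\sigma_m|}.
\end{equation}
So $(S_m)_m$ is a strong Solovay test, and $\rho$ fails it at $\epsilon$.

$(\Longleftarrow)$ Suppose that $\rho$ fails a strong Solovay test $(S_m)_m$ at $\epsilon$. Delete its zero terms and put $n_m=|S_m|$. Then $n_m\to\infty$, because $2^{-n_m}\le\tau(S_m)\to0$. Fix an integer $N\ge\sum_m\tau(S_m)$ and apply Lemma \ref{lem:code} with $w_m=\tau(S_m)/N$. By \eqref{eq:universal},
\[
QK^\epsilon(\rho_{n_m})-n_m\le 3+\log N+d_M
\]
for infinitely many $m$. So $QK^\epsilon(\rho_n)-n$ does not tend to infinity.
\end{proof}

\subsection{Quantum Schnorr randomness and computable measure machines}
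\label{sub:schnorr}

When the sum of a test is computable, so are its tails, and they give better weights.

\begin{thm}[{\cite[Theorems 4.12 and 4.13]{B}}]
\label{thm:schnorr}
The following are equivalent for a state $\rho$, where $C$ ranges over computable measure machines.
\begin{enumerate}
\item $\rho$ is quantum Schnorr random.
\item For all $C$ and all $\epsilon>0$, $QK^\epsilon_C(\rho_n)-n$ tends to infinity.
\item For all $C$ and all $\epsilon>0$, $QK^\epsilon_C(\rho_n)-n$ is bounded below.
\end{enumerate}
\end{thm}

\begin{proof}
$(1)\Longrightarrow(2)$ If (2) is false for $C$, then $\rho$ fails the test built in the previous proof from $M=C$. By \eqref{eq:dominated} and Remark \ref{rem:comparison}, this is a quantum Schnorr test.

$(2)\Longrightarrow(3)$ is immediate.

$(3)\Longrightarrow(1)$ Suppose that $\rho$ fails a quantum Schnorr test $(S_m)_m$ at $\epsilon$. Delete its zero terms and put $n_m=|S_m|$. Let
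\[
\alpha=\sum_{i}\tau(S_i),\qquad
r_m=1-\frac1\alpha\sum_{i<m}\tau(S_i),\qquad
w_m=\sqrt{r_m}-\sqrt{r_{m+1}} .
\]
The sequence $(r_m)_m$ is computable and decreases strictly from $1$ to $0$. So $(w_m)_m$ is computable and positive with sum $1$, and
\[
\frac{\tau(S_m)}{w_m}=\alpha\big(\sqrt{r_m}+\sqrt{r_{m+1}}\big)\longrightarrow0 .
\]
Lemma \ref{lem:code} gives a computable measure machine $C$ for which $QK^\epsilon_C(\rho_{n_m})-n_m\to-\infty$ along the infinitely many $m$ with $\rho(S_m)>\epsilon$. So (3) is false.
\end{proof}

\begin{cor}
\label{cor:partial}
If $QK^\epsilon(\rho_n)-n$ is bounded below for every $\epsilon>0$, then $\rho$ is quantum Schnorr random.
\end{cor}

\begin{proof}
By \eqref{eq:universal}, condition (3) of Theorem \ref{thm:schnorr} holds.
\end{proof}

The corollary contains \cite[Theorems 4.6 and 4.8]{B}. Under the same hypothesis, those theorems state that $\rho$ passes the $s$-strong and the $(\varphi,s)$-strong Solovay tests. Both kinds of test have a computable sum by definition, so they are quantum Schnorr tests.

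\subsection{Two limits of the Chaitin type characterization}
\label{sub:examples}

The square roots above are computable because $\alpha$ is. The first example shows that no other device works for all strong Solovay tests: in Theorem \ref{thm:solovay}, `tends to infinity' cannot be replaced by `is bounded below'. We put zeros at positions given by a prefix-free busy beaver function. Sparse zeros at movable positions were used for a different complexity, the average of $K$ under a measure, by Nies and Stephan \cite[Theorem 4.2]{NSt}. Positions are numbered from $1$.

\begin{thm}
\label{thm:noLS}
There is a diagonal state $\rho$, computable from the halting set, which is not weak Solovay random and satisfies $QK^\epsilon(\rho_n)\ge n+\log\epsilon$ for all $n$ and all $\epsilon>0$.
\end{thm}

\begin{proof}
Enumerate the $\mathbb U$-programs computably and without repetition as $\sigma_0,\sigma_1,\dots$. For $i,s\ge0$, with $\max\emptyset=0$, put
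\[
b_{i,s}=i+1+\max\{|P_{\sigma_j}|:j<s,\ |\sigma_j|\le i\},\qquad b_i=\lim_s b_{i,s}.
\]
The limit is finite, and both $b_{i,s}$ and $b_i$ increase strictly with $i$. Let $\rho$ be the product state with factor $|0\rangle\langle0|$ at positions $b_0,b_1,\dots$ and factor $I/2$ elsewhere. The halting set computes $(b_i)_i$, and hence $\rho$.

Let $\sigma$ be a $\mathbb U$-program and let $n=|P_\sigma|$. Since $n<b_{|\sigma|}$, at most $|\sigma|$ of the first $n$ factors are $|0\rangle\langle0|$. So $\rho_n\le2^{|\sigma|-n}I$, and $\rho(P_\sigma)\le2^{|\sigma|}\tau(P_\sigma)$. By \eqref{eq:basic}, this gives the lower bound on $QK^\epsilon$.

Now enumerate the tuples $(b_{0,s},\dots,b_{i,s})$, for all $i$ and $s$, computably and without repetition. To each tuple assign the projection on $b_{i,s}$ qubits onto the span of the standard basis vectors with zeros at these $i+1$ positions. Its $\tau$-value is $2^{-i-1}$. For fixed $i$, the tuple changes from $s$ to $s+1$ only if $|\sigma_s|\le i$. So the $\tau$-values sum to at most
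\[
\sum_{i\ge0}2^{-i-1}\big(1+\#\{s:|\sigma_s|\le i\}\big)=1+\sum_s2^{-|\sigma_s|}\le2 .
\]
These projections therefore form a strong Solovay test. The state $\rho$ fails it, since it gives the value $1$ to the projection of every limit tuple $(b_0,\dots,b_i)$.
\end{proof}

\begin{remark}
In the January 2021 version of \cite{B}, Theorem 4.3 asserts the Levin--Schnorr characterization for states that do not compute $\emptyset''$. Theorem \ref{thm:noLS} shows that this hypothesis is too weak. The argument there uses Martin's domination theorem, for which the appropriate hypothesis is that the \emph{jump} of $\rho$ does not compute $\emptyset''$. The theorems reproved above are not affected.
\end{remark}

The second example shows that Theorem \ref{thm:solovay} does not characterize quantum Martin-L\"of randomness, whose definition we recall from \cite{NSch}. A \emph{quantum Martin-L\"of test} is a computable array of special projections $p^r_i$ with
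\[
|p^r_i|=i,\qquad p^r_i\otimes I\le p^r_{i+1},\qquad \tau(p^r_i)\le2^{-r}.
\]
A state $\rho$ is \emph{quantum Martin-L\"of random} if $\inf_r\sup_i\rho(p^r_i)=0$ for every such test.

\begin{thm}
\label{thm:noML}
There is a diagonal state which is weak Solovay random but not quantum Martin-L\"of random.
\end{thm}

\begin{proof}
There are finitely many programs of each length. So we can choose positive integers $n_0,n_1,\dots$ such that, for $j\ge1$, we have $n_j\ge2n_{j-1}$ and every $\mathbb U$-program $\sigma$ with $|P_\sigma|>n_j$ has $|\sigma|\ge3n_{j-1}$.

Generate an infinite bitstring as follows. Independently for each $k\ge0$, select one integer $j$ uniformly from $[2^k,2^{k+1})$. For every selected $j$, put zeros at positions $n_j+1,\dots,2n_j$. Fill all other positions by fair coin tosses. Let $\rho_n$ be the diagonal matrix given by the distribution of the first $n$ bits.

Suppose that $j\ge1$ and $n_j<n\le n_{j+1}$. The probability that $j$ is selected is less than $2/j$. Given any selection that omits $j$, all but at most $2n_{j-1}$ of the first $n$ bits are fair coin tosses. Hence every special projection $P$ with $|P|=n$ satisfies
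\[
\rho(P)\le 2/j+2^{2n_{j-1}}\tau(P).
\]
If $j\ge4/\epsilon$, then $\rho(P)>\epsilon$ forces $\log\tau(P)\ge\log(\epsilon/2)-2n_{j-1}$. By \eqref{eq:basic} and the choice of $n_j$,
\[
QK^\epsilon(\rho_n)-n\ge n_{j-1}+\log(\epsilon/2).
\]
This tends to infinity with $n$, so $\rho$ is weak Solovay random by Theorem \ref{thm:solovay}.

Let $p^r_i$ project onto the span of the strings of length $i$ that have zeros at positions $l+1,\dots,2l$ for some $l$ with $r<l\le i/2$. Since $\tau(p^r_i)\le\sum_{l>r}2^{-l}=2^{-r}$, this is a quantum Martin-L\"of test. Given $r$, take $k$ with $n_{2^k}>r$. Some $j\in[2^k,2^{k+1})$ is always selected, so $\rho(p^r_i)=1$ for $i\ge n_{2^{k+1}}$. Thus $\rho$ is not quantum Martin-L\"of random.
\end{proof}

Here the state is a measure on Cantor space and the test is a classical one. So the example also confirms the conjecture of Nies and Stephan \cite[Section 4]{NSt} that Solovay tests and strong Solovay tests are not equivalent for measures.

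\section{Conclusion}

The three characterizations come from one interval code with two choices of lengths. Lengths proportional to $\tau(S_m)$ are available for every strong Solovay test, and they give the Chaitin type characterization. When the sum of the test is computable, the lengths can exceed $\tau(S_m)$ by a factor tending to infinity, and this gives the Levin--Schnorr type characterization as well.

By Theorems \ref{thm:noLS} and \ref{thm:noML}, the Levin--Schnorr condition for $QK$, the Chaitin condition for $QK$ and quantum Martin-L\"of randomness are pairwise different, already for diagonal states.

\end{document}
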